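# A short proof of the factor-two approximation for least median of squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olson gave a randomized algorithm for least median of squares (LMS) regression that comes within a factor of two of the optimal median residual, with any fixed success probability below one. It takes $O(n\log^2 n)$ expected time in the plane and $O(n^{d-1}\log n)$ worst-case time in fixed dimension $d>2$. This note proves both bounds by one elementary argument. The algorithm prunes an explicit list of candidate hyperplanes, and its only subroutines are sorting and Gaussian elimination. In the real RAM model both time bounds hold in the worst case, and the data need not be in general position.

*Keywords:* Least median of squares regression; Approximation algorithms; Randomized algorithms; Computational geometry

## 1. Introduction

Suppose that a hyperplane is to be fitted to $n$ points $p_i=(x_{i1},\ldots,x_{i,d-1},y_i)$ in $\mathbb R^d$, many of which may be outliers. Write $u_i=(x_{i1},\ldots,x_{i,d-1},1)$. The hyperplane with coefficient vector $\alpha\in\mathbb R^d$ has residuals

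$$r_i(\alpha)=y_i-u_i\cdot\alpha .$$

Its *median residual* $f(\alpha)$ is the $m$th smallest of the numbers $|r_i(\alpha)|$. The usual rank is $m=\lfloor n/2\rfloor+1$, but we allow any $m$ with $n/2\le m\le n$. Rousseeuw's LMS estimator [13] minimizes $f$. We denote the minimum by $\varepsilon_{opt}$.

Exact minimization is slow. Edelsbrunner and Souvaine [8] use $O(n^2)$ time in the plane, and Bernholt [3] gives a randomized $O(n^d)$ algorithm for fixed $d$. Erickson, Har-Peled and Mount [9] give exact and approximate algorithms, together with nearly matching conditional lower bounds.

Olson [12] obtained a factor of two by forcing the fit through randomly chosen data points. His planar algorithm finds the lowest point of a level in an arrangement of cones. The possible solutions are too numerous to list, so it samples cone intersections, bounds the number left in a strip, and enumerates those by inversion counting. For $d>2$ he sketches a second algorithm, which applies linear programming to pairs of cones and constructs arrangements of hyperplanes.

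We prove his result in the following form. The model is the real RAM with unit-cost uniform random choices.

**Theorem 1.** *Fix $d\ge2$ and $0<\delta<1$. There is a randomized algorithm that, with probability at least $1-\delta$, returns a hyperplane $\alpha$ with $f(\alpha)\le2\varepsilon_{opt}$. Its worst-case running time is $O(n\log^2n)$ for $d=2$ and $O(n^{d-1}\log n)$ for $d>2$. The hidden constant depends on $d$, and logarithmically on $1/\delta$.*

The proof does not solve Olson's constrained problem. It considers only $O(n^{d-1})$ hyperplanes, few enough to list, and finds the best by repeatedly discarding those that fail to beat a random sample. This is done twice: once to learn the scale of the residuals, and once on a grid of that scale.

The individual ingredients are known. The random distinguished point and the sweep over intervals come from Olson [12]. Fits through $d$ data points are classical in robust regression [14], and da Fonseca [7] fits flats by combining a random inlier with an exhaustive choice of further points. The maximum-volume basis is the device behind Auerbach's lemma and barycentric spanners [1]. Refining a crude estimate on a grid is standard in geometric approximation (see, for example, [2]). Pruning with a random sample and a decision procedure appears in [4,5,6,11]. What we contribute is a combination that avoids levels, inversion counting, arrangements and parametric search [10]. No result from these papers is used in the proof.

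## 2. A discrete LMS problem

We may assume that the $u_i$ span $\mathbb R^d$. Otherwise, delete linearly redundant coordinates of the $u_i$, keeping the constant one. This takes $O(n)$ time, lowers $d$, and does not change the attainable residuals. If $d$ drops to 1, the optimum is the midpoint of a shortest interval containing $m$ of the $y_i$, which is found by sorting.

Fix a *distinguished point* $p_k$ and a finite nonempty set $T\subset\mathbb R$. Call $\alpha$ a *candidate* if there are $d$ indices $j$, one of them $k$, such that the $u_j$ form a basis of $\mathbb R^d$ and each $r_j(\alpha)$ belongs to $T$. The *discrete LMS problem* for $k$ and $T$ asks for a *best* candidate, that is, one that minimizes $f$. For $d=2$ and $T=\{0\}$, the candidates are the nonvertical lines joining $p_k$ to another data point.

Let $K=2d^2$. A *trial* of the algorithm has three steps.

1. Choose $k$ uniformly at random.
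2. Solve the discrete problem for $k$ and $T=\{0\}$. Let $E$ be the median residual of the solution.
3. Solve the discrete problem for $k$ and $T=\{jE/K : j=-K,\ldots,K\}$, and return the solution.

In both problems $|T|=O(1)$.

## 3. How good is the best candidate?

Fix an optimal hyperplane $\alpha^*$. Call $p_i$, and also $u_i$, *good* if $|r_i(\alpha^*)|\le\varepsilon_{opt}$. At least $m$ points are good.

**Proposition 2.** *If $p_k$ is good and both discrete problems are solved correctly, then the trial returns a hyperplane with median residual at most $2\varepsilon_{opt}$.*

**Proof.** We apply Lemma 3 below twice. In step 2 we may take $\eta=\varepsilon_{opt}$, so

$$\varepsilon_{opt}\le E\le 2d\,\varepsilon_{opt}.$$

The grid in step 3 therefore extends across $[-\varepsilon_{opt},\varepsilon_{opt}]$, and we may take $\eta=E/(2K)\le\varepsilon_{opt}/(2d)$. The lemma now gives a median residual of at most $2\varepsilon_{opt}$. □

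**Lemma 3.** *Suppose that $p_k$ is good and that every number in $[-\varepsilon_{opt},\varepsilon_{opt}]$ is within $\eta$ of an element of $T$. Then some candidate $\alpha$ has $f(\alpha)\le\varepsilon_{opt}+(2d-1)\eta$.*

**Proof.** Let $V$ be the span of the good vectors. Among the bases of $V$ that consist of good vectors and include $u_k$, choose one, $(u_j)_{j\in A}$, whose parallelepiped has the largest volume. Expand any good vector as

$$u_i=\sum_{j\in A}\lambda_ju_j .$$

Replacing $u_j$ by $u_i$ multiplies the volume by $|\lambda_j|$, so $|\lambda_j|\le1$ for $j\ne k$. The last coordinates give $\sum_j\lambda_j=1$, so $|\lambda_k|\le d$. Hence $\sum_j|\lambda_j|\le2d-1$.

For each $j\in A$, prescribe a residual in $T$ within $\eta$ of $r_j(\alpha^*)$. If $V\ne\mathbb R^d$, complete the basis with other data vectors and prescribe any residuals in $T$ for them. These $d$ equations determine a candidate $\alpha$. For each good point $p_i$,

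$$|r_i(\alpha)-r_i(\alpha^*)|=\Big|\sum_{j\in A}\lambda_j\,u_j\cdot(\alpha^*-\alpha)\Big|\le(2d-1)\eta .$$

Thus at least $m$ points have $|r_i(\alpha)|\le\varepsilon_{opt}+(2d-1)\eta$. □

## 4. Solving discrete LMS problems

Evaluating $f$ at one candidate takes $O(n\log n)$ time by sorting. The candidates lie on few lines in coefficient space, and one sort is enough to compare all those on a line with a given threshold.

**Lemma 4.** *For $|T|=O(1)$, the candidates can be written, possibly with repetitions, in a list of length $M=O(n^{d-1})$ in $O(n^{d-1})$ time. Given any $z$, the entries with $f<z$ can then be identified in $O(n^{d-1}\log n)$ time.*

**Proof.** Choose $k$ and $d-2$ other indices whose vectors are linearly independent, and prescribe their residuals in $T$. These $d-1$ equations define a line $\alpha(\tau)=a+\tau v$. There are $O(n^{d-2})$ such choices. On each line, list the at most $n|T|$ candidates obtained by prescribing the residual at one more index that completes a basis. Every candidate arises in this way.

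Along a line, each $r_i$ is an affine function of $\tau$. The set where $|r_i|<z$ is therefore an open interval, possibly empty or all of $\mathbb R$. We have $f(\alpha(\tau))<z$ exactly when $\tau$ lies in at least $m$ of these $n$ intervals. Sort the endpoints of the nonempty intervals together with the candidates listed on the line, and scan them while counting the intervals currently open. At a tie, take right endpoints first and left endpoints last. The cost is $O(n\log n)$ per line. □

Let $q=n^{d-2}$. The search begins with the full list and proceeds in rounds. In each round, draw $q$ of the remaining entries independently and uniformly, evaluate $f$ at each, and call the best one the *pivot*. Then use Lemma 4 to discard every entry that is not strictly better than the pivot. Stop when the list is empty or after

$$\rho=\lceil\log_{q+1}(4M)\rceil$$

rounds, and return the last pivot. Each round takes $O(n^{d-1}\log n)$ time.

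**Lemma 5.** *The search returns a best candidate with probability at least $3/4$.*

**Proof.** In any round, imagine drawing one extra entry. At most one of the $q+1$ draws is strictly better than all the others. By symmetry, the extra draw has this property with probability at most $1/(q+1)$. This probability is exactly the expected fraction of the list that survives the round.

The expected final length is thus at most $M/(q+1)^\rho\le1/4$, so the list ends up empty with probability at least $3/4$. Each entry is then no better than the pivot that discarded it. Since each pivot is better than the previous one, the last pivot is a best candidate. □

It remains to count the trials. The distinguished point is good with probability at least $1/2$. Given that point, both searches succeed with probability at least $1/2$. By Proposition 2, a trial meets the bound $2\varepsilon_{opt}$ with probability at least $1/4$. The best result of $\lceil\log_{4/3}(1/\delta)\rceil$ independent trials therefore meets it with probability at least $1-\delta$. In every dimension, the worst-case time per trial is

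$$O(\rho\,n^{d-1}\log n). \tag{1}$$

In the plane, $q=1$ and $M=O(n)$. Hence $\rho=O(\log n)$, and (1) is $O(n\log^2n)$. This proves Theorem 1 for $d=2$.

## 5. Higher dimensions

For $d>2$ the algorithm is unchanged, and only the number of rounds differs. Now $d-1\le2(d-2)$, so $M=O(q^2)$ and $\rho=O(1)$. The bound (1) becomes $O(n^{d-1}\log n)$, which completes the proof of Theorem 1. □

In [12], a trial for $d>2$ is deterministic once its distinguished points have been drawn, whereas our search makes further random choices. The overall guarantee is the same in both cases: a worst-case time bound and failure probability at most $\delta$.

## 6. Summary

Both of Olson's bounds follow from three facts. A maximum-volume basis controls the residuals of all good points. One sort tests all the candidates on a line. A sample of size $q$ leaves, in expectation, at most a $1/(q+1)$ fraction of the list. The extra logarithm in the plane arises only because the sample there has size one.

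The factor of two plays no special role. For any fixed $\gamma>0$, taking $K=\lceil2d^2/\gamma\rceil$ makes $\eta\le\gamma\varepsilon_{opt}/(2d)$ in the proof of Proposition 2. This gives the factor $1+\gamma$ in the same time bounds, with constants that also depend on $\gamma$.
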